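# On the Approximability of Max Regret over Rescalings of the Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** With weighted average preference models, the max regret of an alternative depends on the units of the objectives. Wilson (ECAI 2023) bounded this dependence, and gave exact methods that run through all extreme points of the set of feasible weights. We determine what can be achieved in polynomial time when the number of objectives is part of the input. Fix $K,\kappa>1$. Suppose that each weight is known up to a factor $K$, and that the rescalings lie in a polytope in which each scale varies by at most a factor $\kappa$. Then the worst-case max regret, and the worst-case ratio of max regret to minimax regret, can be approximated within every constant factor above

$$C(K,\kappa)=\left(\frac{1+\sqrt{K\kappa}}{\sqrt K+\sqrt\kappa}\right)^2 .$$

Unless $\mathsf P=\mathsf{NP}$, no constant factor below this is possible, even with two alternatives. For unrestricted rescalings the threshold for the ratio is $K$, which is exactly Wilson's bound. With no restriction on the weights either, deciding whether the ratio is unbounded is NP-complete.

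## 1 Introduction

When a user's preferences are only partly known, a standard approach is to recommend an alternative with the smallest max regret. For weighted average models, max regret can be computed by linear programming. However, Wilson [17] showed that changing the units of the objectives can change the recommendation, and proposed evaluating max regret over a range of reasonable rescalings.

That work offers two kinds of tool. The first is an easily computed bound: if every weight is known up to a factor $K$, then no rescaling changes the ratio of two max regrets by more than a factor $K$. The second consists of exact methods based on the extreme points of the set of feasible weights. These points can be exponentially numerous, and [17] concentrates on situations in which they are few. We ask how far a polynomial-time method can improve on the easy bound.

**Contributions:** We find the exact approximation threshold for the worst-case ratio of max regret to minimax regret. In each row below, every constant factor above the threshold is achievable in polynomial time. No constant factor below it is achievable unless $\mathsf P=\mathsf{NP}$. The constants $K,\kappa>1$ are fixed, and the number of objectives is part of the input.

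| Weights | Rescalings | Threshold |
|---|---|---|
| known up to factor $K$ | polytope, scales within factor $\kappa$ | $C(K,\kappa)$ |
| unrestricted | polytope, scales within factor $\kappa$ | $\kappa$ |
| known up to factor $K$ | unrestricted | $K$ |
| known up to factor $K$, upper bounded model | rectangular, scales within factor $\kappa$ | $\min(K,\kappa)$ |

The first two rows also hold for the worst-case max regret itself, and for the task of recommending an alternative. In addition, we show that the unboundedness condition characterised in [17] is NP-complete. All the lower bounds use just two alternatives.

**Related work:** Minimax regret is widely used in preference elicitation, see e.g., [4]. Rescaling has been studied for maximum margin preference learning [14] and for max regret [17]. We know of no earlier hardness results for max regret over a range of rescalings.

Our algorithm uses McCormick's linearisation of a product [13]. Other guarantees for linear relaxations of bilinear problems are given in [3], which concerns gaps between envelopes, and [8], which concerns maximisation over packing polytopes. The constant $C(K,\kappa)$ is classical: it is Karamata's bound on the ratio between a product of means and the mean of a product [11].

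The closest hardness results concern polytope containment [10, 12] and norm maximisation over polytopes [5]. Our reduction starts from Label Cover and tests whether a distribution over labels is concentrated, an idea familiar from hardness proofs for norm problems such as [6]. We also use Balas' description of the convex hull of two polytopes [2], and a self-reduction argument of Selman [16].

**Structure of the paper:** Section 2 gives an example and Section 3 defines the computational tasks. Section 4 gives the algorithm, and Section 5 the matching lower bound. Section 6 deals with unrestricted rescalings, and Section 7 with the upper bounded model. Section 8 discusses the results.

## 2 Motivating Example

Suppose that there are three objectives, and all we know is that each has weight at least $\frac14$, with the weights summing to one. The feasible weights form a triangle with extreme points $v_1,v_2,v_3$, where $v_i$ gives weight $\frac12$ to objective $i$. Each weight is thus known up to a factor $K=2$.

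Let the alternatives be $\alpha=(3,3,0)$ and $\gamma=(0,0,5)$. Then $\alpha$ has regret $1$ at $v_3$, and $\gamma$ has regret $1$ at $v_1$ and $v_2$, so the max regrets are equal. If we multiply the unit of each objective $i$ by $\sigma(i)$, the ratio of the max regret of $\alpha$ to that of $\gamma$ becomes

$$\frac{\min(v_1\cdot\sigma,\ v_2\cdot\sigma)}{v_3\cdot\sigma}.$$

Suppose that each $\sigma(i)$ lies in $[1,2]$, so that $\kappa=2$. The easy bound says that the ratio is at most $2$. Its actual maximum is $\frac76$, attained at $\sigma=(2,2,1)$. We will see that, for any instance with $K=\kappa=2$, this maximum can be found efficiently up to a factor arbitrarily close to $C(2,2)=\frac98$.

To see where $\frac98$ comes from, consider an even number $p$ of objectives. Suppose that the worst scenario for $\gamma$ has equal weights. Suppose also that the worst scenario for $\alpha$ has weight $\frac{2}{3p}$ on each objective in a set $I$ of size $p/2$, and $\frac{4}{3p}$ on the others. Doubling the units in $I$ divides the regrets in these scenarios by $\frac32$ and $\frac43$ respectively, so their ratio changes by $\frac98$. Our lower bound shows that the preference inputs can make such a set $I$ hard to detect.

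## 3 Preference Models and Robust Scores

An *instance* consists of a finite set $A\subseteq\mathbb R^p$ of alternatives and a finite set $\Lambda\subseteq\mathbb R^p$ of preference inputs. Both are listed explicitly, and all input data are rational. We write $[p]=\{1,\dots,p\}$, $\mathbf 1$ for a vector of ones, and $\odot$ for the pointwise product. The set of scenarios is

$$\mathcal W=\{w\in\mathbb R^p: w\ge0,\ w\cdot\mathbf 1=1,\ w\cdot\lambda\ge0\text{ for all }\lambda\in\Lambda\}.$$

The regret of $\alpha\in A$ in scenario $w$ is $D_w(\alpha)=\max_{\beta\in A}w\cdot(\beta-\alpha)$.

**Standing assumption:** $\mathcal W$ is non-empty, and no alternative is optimal in every scenario. This can be checked by linear programming, and it ensures that all max regrets are positive.

### 3.1 Rescaled max regret

A rescaling is an element $\sigma$ of $\mathbb R^p_+$, the set of strictly positive vectors. It divides the values of objective $i$ by $\sigma(i)$. By Theorem 1 of [17], the resulting max regret is

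$$MR_\sigma(\alpha)=\max_{w\in\mathcal W}\frac{D_w(\alpha)}{w\cdot\sigma}=\max_{w\in\mathcal W}\frac{D_w(\alpha)}{\|w\odot\sigma\|_1}.$$

The *relative max regret* is $RMR_\sigma(\alpha)=\max_{\gamma\in A}MR_\sigma(\alpha)/MR_\sigma(\gamma)$.

In the *upper bounded model*, each weight must be at most one, and their sum is unconstrained. By Theorem 4 of [17] and homogeneity, the rescaled max regret is then

$$MR^\infty_\sigma(\alpha)=\max_{w\in\mathcal W}\frac{D_w(\alpha)}{\|w\odot\sigma\|_\infty}.$$

We define $RMR^\infty_\sigma$ accordingly. For a given $\sigma$, all these quantities can be computed by linear programming.

### 3.2 Scores over a range of rescalings

A set $X$ of non-negative vectors has *spread at most $K$* if $x(i)\le Kx'(i)$ for all $x,x'\in X$ and all $i$. In the terminology of [17], $X$ is $(K-1)$-small. We allow $K=\infty$ to mean no restriction, and put $C(\infty,\kappa)=\kappa$, the limit of $C(K,\kappa)$ as $K\to\infty$.

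A *range* is a non-empty polytope $\mathrm R\subseteq\mathbb R^p_+$ given by linear inequalities. We consider three scores:

$$S^{\rm rel}(\alpha)=\max_{\sigma\in\mathrm R}RMR_\sigma(\alpha),\qquad S^{\max}(\alpha)=\max_{\sigma\in\mathrm R}MR_\sigma(\alpha),\qquad S^{\rm norm}(\alpha)=\max_{\sigma\in\mathrm R}\frac{\sigma\cdot\mathbf 1}{p}MR_\sigma(\alpha).$$

These cover both normalised forms of range in Section 6.1 of [17]. The RISN form corresponds to $S^{\max}$, with $\mathrm R$ the intersection of a rectangular set and $\mathcal N=\{\sigma:\sigma\cdot\mathbf 1=p\}$. The SNR form, in which each element of a rectangular set is scaled to lie in $\mathcal N$, corresponds to $S^{\rm norm}$.

For $c\ge1$, an algorithm *estimates* a score $S$ *within factor $c$* if, given $\alpha$, it returns a number in $[S(\alpha)/c,\,S(\alpha)]$. It *recommends within factor $c$* if it returns $\alpha\in A$ with $S(\alpha)\le c\min_{\gamma\in A}S(\gamma)$. An estimation algorithm yields a recommendation algorithm with the same factor, by choosing an alternative with the smallest estimate.

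## 4 Approximating Max Regret over a Range of Rescalings

We first observe that an upper bound on max regret can be expressed by linear constraints on $\sigma$, without using extreme points.

**Proposition 1** *Let $\gamma\in A$, $\sigma\in\mathbb R^p_+$ and $t\ge0$. Then $t\le1/MR_\sigma(\gamma)$ if and only if there are numbers $y_{\beta\lambda}\ge0$ such that*

$$\sigma-t(\beta-\gamma)\ \ge\ \sum_{\lambda\in\Lambda}y_{\beta\lambda}\lambda\qquad\text{for all }\beta\in A.$$

**Proof:** The condition $t\,MR_\sigma(\gamma)\le1$ says that $w\cdot(\sigma-t(\beta-\gamma))\ge0$ for all $\beta\in A$ and $w\in\mathcal W$. By homogeneity we can drop the constraint $w\cdot\mathbf 1=1$. The result is then Farkas' lemma. □

In particular, the *minimum* of max regret over a range is given by one linear program of polynomial size. For the maximum, the obstacle is the bilinear term $w\cdot\sigma$. The next lemma bounds the error made by linearising it as in [13].

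**Lemma 1** *Let $0\le l\le x\le u$ and $0<a\le s\le b\le\kappa a$, with $u\le Kl$ if $K$ is finite. Let $M=\max(ax+ls-al,\ bx+us-bu)$. Then $M\le xs\le C(K,\kappa)\,M$.*

**Proof:** We have

$$xs-M=\min\big((x-l)(s-a),\ (u-x)(b-s)\big)\ge0.$$

This is at most $x(s-a)$, so $M\ge ax\ge xs/\kappa$, which settles the case $K=\infty$.

Let $K$ be finite. The difference vanishes if $l=u$ or $a=b$, so we can assume that $l>0$ and $K,\kappa>1$. Increasing $u$ and $b$ cannot decrease the difference. After scaling, we can therefore assume that $l=a=1$, $u=K$ and $b=\kappa$. Put

$$X=\frac{K(x-1)}{(K-1)x},\qquad Y=\frac{\kappa(s-1)}{(\kappa-1)s},$$

both of which lie in $[0,1]$. Then $1-M/(xs)=(K-1)(\kappa-1)\nu^2$, where

$$\nu=\min\Big(\sqrt{XY/(K\kappa)},\ \sqrt{(1-X)(1-Y)}\Big).$$

By the Cauchy–Schwarz inequality, $\nu(\sqrt{K\kappa}+1)\le\sqrt{XY}+\sqrt{(1-X)(1-Y)}\le1$. Hence

$$\frac{M}{xs}\ge1-\frac{(K-1)(\kappa-1)}{(1+\sqrt{K\kappa})^2}=\frac1{C(K,\kappa)}.\qquad\square$$

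**Theorem 1** *Suppose that $\mathcal W$ has spread at most $K\in[1,\infty]$ and the range $\mathrm R$ has spread at most $\kappa$. For rational $\epsilon\in(0,1]$, each of $S^{\rm rel}$, $S^{\max}$ and $S^{\rm norm}$ can be estimated within factor $(1+\epsilon)C(K,\kappa)$, in time polynomial in the input size and $1/\epsilon$.*

**Proof:** Write $C=C(K,\kappa)$. It suffices to estimate $S=\max_{\sigma\in\mathrm R}h(\sigma)MR_\sigma(\alpha)$, where $h(\sigma)$ is $1$, or $\sigma\cdot\mathbf 1/p$, or $1/MR_\sigma(\gamma)$ for some $\gamma\in A$. In each case the condition $0\le t\le h(\sigma)$ can be expressed by linear constraints, using Proposition 1 for the last.

By linear programming, compute the interval $[l_i,u_i]$ of values of $w(i)$ over $\mathcal W$, and the interval $[a_i,b_i]$ of values of $\sigma(i)$ over $\mathrm R$. Let $M(w,\sigma)$ be the sum over $i$ of the corresponding expressions from Lemma 1. Then

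$$M(w,\sigma)\le w\cdot\sigma\le C\,M(w,\sigma)\qquad\text{on }\mathcal W\times\mathrm R.$$

Put $a=\min_ia_i$, $b=\max_ib_i$ and $r_0=MR_{\mathbf 1}(\alpha)$. For each $\beta\in A$, and each $r=r_0(1+\epsilon)^{-j}$ with integer $0\le j\le\lceil\log_{1+\epsilon}(b/a)\rceil$, we maximise $t/z$ subject to

$$w\in\mathcal W,\quad\sigma\in\mathrm R,\quad w\cdot(\beta-\alpha)\ge r,\quad0\le t\le h(\sigma),\quad M(w,\sigma)\le z\le b.\tag{1}$$

The last constraint can be made linear with one auxiliary variable per objective, and it implies $a/C\le z\le b$. Thus (1) is a linear-fractional program with a positive bounded denominator, which reduces to a linear program [7]. For each feasible program, evaluate $h(\sigma')MR_{\sigma'}(\alpha)$ at the rescaling $\sigma'$ of an optimal solution. Return the largest value found, which is at most $S$.

For the guarantee, let $\sigma$ attain $S$. Choose $w\in\mathcal W$ and $\beta\in A$ with $MR_\sigma(\alpha)=D/(w\cdot\sigma)$, where $D=w\cdot(\beta-\alpha)$. Since $MR_\sigma(\alpha)\ge r_0/b$ and $w\cdot\sigma\ge a$, we have $r_0a/b\le D\le r_0$. So one of our values of $r$ satisfies $r\le D\le(1+\epsilon)r$.

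For this $\beta$ and $r$, the point $(w,\sigma,t,z)=(w,\sigma,h(\sigma),w\cdot\sigma)$ is feasible in (1). An optimal solution $(w',\sigma',t',z')$ therefore satisfies

$$h(\sigma')MR_{\sigma'}(\alpha)\ge\frac{t'r}{w'\cdot\sigma'}\ge\frac{t'r}{Cz'}\ge\frac{h(\sigma)\,r}{C\,(w\cdot\sigma)}\ge\frac{S}{(1+\epsilon)C}.\qquad\square$$

**Example 1** *In the running example, each objective contributes a term $\max(x+\frac s4-\frac14,\ 2x+\frac s2-1)$ to $M$. At $x=\frac38$ and $s=\frac32$ this equals $\frac12$, whereas $xs=\frac9{16}$, so Lemma 1 is tight. Now take $h(\sigma)=1/MR_\sigma(\gamma)$, $\beta=\gamma$ and $r=1$. The constraints (1) force $w=v_3$, where $M(w,\sigma)=w\cdot\sigma$. The algorithm thus finds the exact value $\frac76$.*

## 5 A Matching Lower Bound

We now show that no polynomial-time method does better, unless $\mathsf P=\mathsf{NP}$. We first show how to prescribe the worst scenarios of two alternatives, and then encode satisfiability in these scenarios.

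### 5.1 Generating an instance from two polytopes

A *projected polytope with $n$ variables* is a set $F(Z)$, specified by an affine map $F$ and linear inequalities defining a non-empty polytope $Z\subseteq[0,1]^n$.

**Proposition 2** *Let $P_1,P_2\subseteq\mathbb R^d$ be projected polytopes with $n_1$ and $n_2$ variables, whose points are all non-negative with co-ordinate sum $d$. Let $\eta\in(0,\frac12]$ be rational, and put $e=2(n_1+n_2+1)$ and $p=d+e$. For $\sigma\in\mathbb R^p_+$ and $j=1,2$, define*

$$f_j(\sigma)=\min_{x\in P_j}\|(x,\eta\mathbf 1)\odot\sigma\|_1,$$

*where $\eta\mathbf 1$ has $e$ co-ordinates. In polynomial time one can construct an instance with $p$ objectives and $A=\{\alpha_1,\alpha_2\}$, and a number $N\in[d,p]$, such that:*

*(i) $MR_{\mathbf 1}(\alpha_1)=MR_{\mathbf 1}(\alpha_2)=1$.*

*(ii) $f_j(\sigma)\le N/MR_\sigma(\alpha_j)\le(1+\eta)f_j(\sigma)$ for all $\sigma$ and $j$. The same holds for $MR^\infty_\sigma$ if $f_j$ is defined with $\|\cdot\|_\infty$.*

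*(iii) If $P_1\cup P_2$ has spread at most $K$, where $K\ge1+\eta$, then so does $\mathcal W$.*

**Proof:** Write $P_j=F_j(Z_j)$, with $F_j(z)=G_jz+F_j(0)$ and $Z_j=\{z:B_jz\le g_j\}$, where the inequalities include $0\le z\le\mathbf 1$. As in [2], let $Z$ consist of all $\zeta=(s,z_1,z_2)$ satisfying

$$0\le s\le1,\qquad B_1z_1\le sg_1,\qquad B_2z_2\le(1-s)g_2.$$

Then $Z\subseteq[0,1]^{e/2}$ is the convex hull of $\{1\}\times Z_1\times\{0\}$ and $\{0\}\times\{0\}\times Z_2$. Define the affine maps

$$x(\zeta)=G_1z_1+sF_1(0)+G_2z_2+(1-s)F_2(0),$$

$$\omega(\zeta)=\big(x(\zeta),\ \ \eta\mathbf 1+\eta^2\zeta,\ \ \eta\mathbf 1+\eta^2(\mathbf 1-\zeta)\big).$$

On $Z$, the vector $\omega(\zeta)$ is non-negative, and has constant co-ordinate sum $N=d+\frac e2(2\eta+\eta^2)\in[d,p]$.

We take $\mathcal W=\omega(Z)/N$. The second block of $w$ determines $\zeta$ as an affine function $\zeta(w)$. So $\mathcal W$ is defined by the linear conditions $\zeta(w)\in Z$ and $Nw=\omega(\zeta(w))$. Write each equation as two inequalities. When $w\cdot\mathbf 1=1$, every affine function of $w$ can be written as $w\cdot\lambda$, so these inequalities provide the set $\Lambda$. For the same reason, we can take $\alpha_1=0$ and choose $\alpha_2$ so that $w\cdot\alpha_2=2s-1$ on $\mathcal W$.

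Let $\mathcal W_1$ and $\mathcal W_2$ be the parts of $\mathcal W$ with $s=1$ and $s=0$ respectively. On $\mathcal W_j$ the regret of $\alpha_j$ is $1$. Any $w\in\mathcal W$ equals $sw_1+(1-s)w_2$ for some $w_j\in\mathcal W_j$. For either norm,

$$D_w(\alpha_1)=\max(0,2s-1)\le s\qquad\text{and}\qquad\|w\odot\sigma\|\ge s\|w_1\odot\sigma\|.$$

Hence the max regret of $\alpha_1$ is attained on $\mathcal W_1$, and symmetrically that of $\alpha_2$ is attained on $\mathcal W_2$. The reciprocal of the max regret of $\alpha_j$ is therefore $\min_{w\in\mathcal W_j}\|w\odot\sigma\|$. This gives (i).

As $w$ runs over $\mathcal W_j$, the first block $x$ of $Nw$ runs over $P_j$, and $(x,\eta\mathbf 1)\le Nw\le(1+\eta)(x,\eta\mathbf 1)$. This gives (ii). For (iii), the first block of $Nw$ always lies in the convex hull of $P_1\cup P_2$, and the other co-ordinates lie in $[\eta,(1+\eta)\eta]$. □

### 5.2 Hiding an uneven weights vector

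We use the following standard consequence of the PCP theorem [1] and the parallel repetition theorem [15]. For the regularity condition, see [9].

**Hardness of Label Cover.** *For every $\xi>0$ there are an integer $L$ and a polynomial-time map that takes a CNF formula $\varphi$ to:*

- *a bipartite graph with sides $V$ and $V'$, in which all vertices of $V$ have the same positive degree; and*
- *a function $\pi_{vv'}:[L]\to[L]$ for each edge $(v,v')$.*

*A labelling $\ell:V\cup V'\to[L]$ satisfies the edge $(v,v')$ if $\pi_{vv'}(\ell(v))=\ell(v')$. If $\varphi$ is satisfiable, some labelling satisfies every edge. Otherwise, no labelling satisfies more than a fraction $\xi$ of the edges.*

We can assume that $L\ge1/\xi$, by duplicating labels for $V$ and adding unused labels for $V'$.

**Proposition 3** *Fix rationals $K>1$ and $\theta,\eta\in(0,1)$, and let $m=\theta+(1-\theta)K$. From a CNF formula $\varphi$ one can construct, in polynomial time, projected polytopes $Q\subseteq P\subseteq[\frac1m,\frac Km]^d$ such that:*

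*(a) Every point of $P$ has co-ordinate sum $d$.*

*(b) Every $x\in Q$ is* flat*, meaning that $\|x-\mathbf 1\|_1\le K\eta d$.*

*(c) If $\varphi$ is unsatisfiable, then $P=Q$.*

*(d) If $\varphi$ is satisfiable, then some $x^*\in P$ equals $\frac1m$ on a set $I$ of $\theta d$ co-ordinates, and $\frac Km$ elsewhere.*

**Proof:** Take the Label Cover instance for $\xi=\eta^2$. Let $Z$ consist of all families $z=(z_v)_{v\in V\cup V'}$ of probability distributions on $[L]$ such that

$$z_{v'}(\pi_{vv'}(i))\ge z_v(i)-\tfrac1L\qquad\text{for every edge }(v,v')\text{ and }i\in[L].$$

Put $T(z)=\frac1{|V|}\sum_{v\in V}\max_iz_v(i)$, and $Z_0=\{z\in Z:T(z)\le2\xi\}$. The family of uniform distributions belongs to $Z_0$. Introducing a variable in $[0,1]$ to bound each maximum shows that $Z_0$ is a projected polytope.

Suppose that $\varphi$ is unsatisfiable, and let $z\in Z$. Give each $v\in V$ a label maximising $z_v$, and give each $v'\in V'$ a random label drawn from $z_{v'}$. By regularity, the expected fraction of satisfied edges is at least $T(z)-1/L$. Hence $T(z)\le\xi+1/L\le2\xi$, and so $Z=Z_0$.

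Write $\theta=k/q$ with positive integers $k,q$. We use one co-ordinate for each pair $(v,\psi)$, where $v\in V$ and $\psi$ is a function from $[L]$ to $[q]$. Thus $d=|V|q^L$, where $q$ and $L$ are constants. Define

$$y(v,\psi)=\sum_{i:\,\psi(i)\le k}z_v(i)\ \in[0,1],\qquad x=\frac{K\mathbf 1-(K-1)y}{m}.$$

Let $P$ and $Q$ be the images of $Z$ and $Z_0$ under $z\mapsto x$. Property (c) follows at once.

For fixed $v$ and uniformly random $\psi$, the events $\psi(i)\le k$ are independent, each with probability $\theta$. So $y(v,\psi)$ has mean $\theta$, which gives (a). Its variance is

$$\theta(1-\theta)\sum_iz_v(i)^2\le\tfrac14\max_iz_v(i).$$

For $z\in Z_0$, the mean of $(y(v,\psi)-\theta)^2$ over all co-ordinates is therefore at most $\eta^2$. The Cauchy–Schwarz inequality gives $\|y-\theta\mathbf 1\|_1\le\eta d$. Since $x-\mathbf 1=-\frac{K-1}m(y-\theta\mathbf 1)$ and $m\ge1$, we obtain (b).

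Finally, a labelling that satisfies every edge defines a family of point masses in $Z$. The corresponding $y$ is a $0/1$ vector with mean $\theta$, which gives (d). □

### 5.3 The approximation threshold

**Theorem 2** *Fix $K\in(1,\infty]$, $\kappa>1$ and $1\le c<C(K,\kappa)$. Consider instances in which $\mathcal W$ has spread at most $K$ and $\mathrm R$ has spread at most $\kappa$. Unless $\mathsf P=\mathsf{NP}$, for none of the three scores can a polynomial-time algorithm estimate or recommend within factor $c$.*

*This holds with two alternatives. For $S^{\rm rel}$ and $S^{\rm norm}$, the range can be taken to be a cube $[a,b]^p$ containing $\mathbf 1$. For $S^{\max}$, it can be taken to be $[a,b]^p\cap\mathcal N$.*

**Proof:** It suffices to treat recommendation. By continuity, decreasing $K$ and $\kappa$ if necessary, we can assume that both are finite and rational. For $\theta\in(0,1)$, let

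$$C_\theta=\frac{(\theta\kappa+1-\theta)(\theta+(1-\theta)K)}{\theta\kappa+(1-\theta)K}.$$

At $\theta=\sqrt K/(\sqrt K+\sqrt\kappa)$ this equals $C(K,\kappa)$, so we can fix a rational $\theta$ with $C_\theta>c$. Put $a=1/(\theta\kappa+1-\theta)$ and $b=\kappa a$. Then $a<1<b$ and $\theta b+(1-\theta)a=1$. Let $\eta\le\min(\frac12,K-1)$ be a small positive rational. Constants in $O(\eta)$ below depend only on $K$ and $\kappa$.

Given two formulas $\varphi_1,\varphi_2$, let $P_j$ be the polytope $P$ of Proposition 3 for $\varphi_j$. Repeating every co-ordinate equally often preserves (a)–(d), and does not change the number of variables. So we can assume that $P_1$ and $P_2$ lie in the same space $\mathbb R^d$, and that the number $e$ in Proposition 2 satisfies $e\le\eta d$. That proposition gives an instance in which $\mathcal W$ has spread at most $K$.

Define $\mu_j(\sigma)=\frac{\sigma\cdot\mathbf 1}{p}MR_\sigma(\alpha_j)$. Since $p/(1+\eta)\le N\le p$, Proposition 2(ii) gives

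$$\frac{\sigma\cdot\mathbf 1}{(1+\eta)^2f_j(\sigma)}\le\mu_j(\sigma)\le\frac{\sigma\cdot\mathbf 1}{f_j(\sigma)}.\tag{2}$$

If $x$ is flat and $\sigma\in[a,b]^p$, then

$$|(x,\eta\mathbf 1)\cdot\sigma-\sigma\cdot\mathbf 1|\le b(K\eta d+e)\le\kappa(K+1)\eta\,(\sigma\cdot\mathbf 1).$$

If $\varphi_j$ is unsatisfiable, all points of $P_j$ are flat. So (2) implies that

$$|\mu_j(\sigma)-1|\le O(\eta)\qquad\text{for all }\sigma\in[a,b]^p.\tag{3}$$

If $\varphi_j$ is satisfiable, take $x^*$ and $I$ as in (d). Let $\sigma^*$ equal $b$ on $I$, $a$ on $[d]\setminus I$, and $1$ on the last $e$ co-ordinates. Then $\sigma^*\in[a,b]^p\cap\mathcal N$, and

$$f_j(\sigma^*)\le d\,\frac{\theta b+(1-\theta)Ka}{m}+\eta e=\frac d{C_\theta}+\eta e\le p\Big(\frac1{C_\theta}+\eta^2\Big).$$

By (2),

$$\mu_j(\sigma^*)\ge C_\theta-O(\eta).\tag{4}$$

On the respective ranges in the statement, $S^{\max}(\alpha_j)$ and $S^{\rm norm}(\alpha_j)$ are maxima of $\mu_j$, while $S^{\rm rel}(\alpha_j)$ is the maximum of $\max(1,\mu_j/\mu_{3-j})$. Suppose that exactly one formula is satisfiable. By (3) and (4), its alternative has score at least $C_\theta-O(\eta)$, and the other has score at most $1+O(\eta)$. Fix $\eta$ so small that the ratio of these bounds exceeds $c$. An algorithm that recommends within factor $c$ must then choose the alternative of the unsatisfiable formula.

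We finish with the argument of [16]. Given $\varphi$, let $\varphi_1$ and $\varphi_2$ result from setting its first variable to true and to false. Run the algorithm, and keep the formula whose alternative is not recommended. This formula is satisfiable if and only if $\varphi$ is. Repeating until no variables remain decides satisfiability in polynomial time. □

**Example 2** *For $K=\kappa=2$ we can take $\theta=\frac12$ and $[a,b]=[\frac23,\frac43]$. The hidden vector $x^*$ then equals $\frac23$ on half of its co-ordinates and $\frac43$ on the rest, as in Section 2. The threshold is exactly $\frac98$.*

## 6 Unrestricted Rescaling

We now let $\sigma$ vary over all of $\mathbb R^p_+$. For two alternatives, write $\rho(\sigma)=MR_\sigma(\alpha_1)/MR_\sigma(\alpha_2)$. If $\mathcal W$ has spread at most $K$, Proposition 5 and Corollary 1 of [17] give

$$\frac1K\le\frac{\rho(\sigma)}{\rho(\mathbf 1)}\le K.\tag{5}$$

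This bound makes no use of the alternatives, so one might expect to improve it by examining them. However, it is hard to tell an almost constant ratio from one that nearly reaches both ends of (5).

**Theorem 3** *Fix real numbers with $1<1+\epsilon<c<K$. Among instances with two alternatives, with $\rho(\mathbf 1)=1$, and with $\mathcal W$ of spread at most $K$, it is NP-hard to distinguish between the following cases.*

*(A) $1/(1+\epsilon)\le\rho(\sigma)\le1+\epsilon$ for every $\sigma\in\mathbb R^p_+$.*

*(B) $\rho(\sigma)>c$ for some $\sigma$, and $\rho(\sigma')<1/c$ for some $\sigma'$.*

**Proof:** We can assume that $K$ is rational. As $\theta\to0$, the number $m=\theta+(1-\theta)K$ tends to $K$. So we can choose rational $\theta$, and then rational $\eta\le\min(\epsilon,K-1,\frac12)$, such that

$$\frac{m(1-K\eta/\theta)}{1+\eta}>c.$$

Given $\varphi$, take $P$ and $Q$ from Proposition 3, and apply Proposition 2 to $P_1=P\times Q$ and $P_2=Q\times P$ in $\mathbb R^{2d}$. Then $\rho(\mathbf 1)=1$, the spread is at most $K$, and $\rho$ is within a factor $1+\eta$ of $f_2/f_1$.

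If $\varphi$ is unsatisfiable then $P=Q$, so $f_1=f_2$ and (A) holds.

Otherwise, let $\sigma\in\mathbb R^p_+$ tend to the indicator vector of the copy of $I$ in the first $d$ co-ordinates. Then $f_1(\sigma)$ tends to $\theta d/m$. By flatness, $f_2(\sigma)$ tends to

$$\min_{x\in Q}\sum_{i\in I}x(i)\ge(\theta-K\eta)d.$$

So eventually $\rho(\sigma)>c$. Using the copy of $I$ in the next $d$ co-ordinates exchanges the roles of the alternatives, and (B) follows. □

By (5), $RMR_{\mathbf 1}(\alpha)$ estimates $\sup_{\sigma\in\mathbb R^p_+}RMR_\sigma(\alpha)$ within factor $K$. Taking $c$ close to $K$ and $\epsilon$ close to zero in Theorem 3 shows that this cannot be improved.

**Corollary 1** *Fix finite $K>1$. For instances in which $\mathcal W$ has spread at most $K$, the value $\sup_{\sigma\in\mathbb R^p_+}RMR_\sigma(\alpha)$ can be estimated in polynomial time within factor $K$. Unless $\mathsf P=\mathsf{NP}$, no smaller constant factor is possible.*

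When weights can vanish, the ratio may be unbounded. Theorem 2 of [17] states that $MR_\sigma(\alpha)/MR_\sigma(\gamma)$ is unbounded exactly when there is a set $Y\subseteq[p]$ with the following property. Among the extreme points of $\mathcal W$ that vanish on $Y$, the alternative $\gamma$ is optimal at every one, and $\alpha$ is non-optimal at some one. The next result gives the complexity of testing this.

**Theorem 4** *Given an instance and $\alpha,\gamma\in A$, deciding whether $MR_\sigma(\alpha)/MR_\sigma(\gamma)$ is unbounded over $\sigma\in\mathbb R^p_+$ is NP-complete, even when $|A|=2$.*

**Proof:** The points of $\mathcal W$ that vanish on $Y$ form a face. The property above says that this face is non-empty, that the regret of $\gamma$ is zero throughout it, and that the regret of $\alpha$ is positive somewhere on it. Given $Y$, this can be checked by linear programming, so the problem is in NP.

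For hardness, let $\varphi$ be a 3-CNF formula on $n\ge3$ variables, with three distinct variables in each clause. For $z\in[0,1]^n$, give the two literals of variable $i$ the values $z(i)$ and $1-z(i)$. Let $Z$ be the set of $z$ for which the values in each clause sum to at least $1$, and let

$$Z_0=\Big\{z\in Z:\sum_i\min(z(i),1-z(i))\ge1\Big\}.$$

Both sets contain $\frac12\mathbf 1$, and $Z_0$ is a projected polytope, with one extra variable for each minimum. Let $P_1$ and $P_2$ be the images of $Z$ and $Z_0$ under $z\mapsto2(z,\mathbf 1-z)$. Apply Proposition 2 with $d=2n$ and $\eta=\frac12$.

Suppose that $\varphi$ is unsatisfiable. Rounding any $z\in Z$ to a nearest $0/1$ vector falsifies some clause. The literals of that clause have values at most $\frac12$, with sum at least $1$, so $z\in Z_0$. Thus $P_1=P_2$, and $\rho\le\frac32$ everywhere.

If $z^*$ satisfies $\varphi$, let $\sigma$ tend to the indicator vector of the zero co-ordinates of $(z^*,\mathbf 1-z^*)$. Then $f_1(\sigma)\to0$. These co-ordinates include one literal of each variable, so the limit of $f_2(\sigma)$ is at least $2$. Hence $\rho$ is unbounded. □

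## 7 Upper Bounded Weights Vectors

Proposition 11 of [17] shows that the same ratios are unbounded in the normalised and upper bounded models. Nevertheless, their approximation thresholds differ, since $C(K,\kappa)<\min(K,\kappa)$ for finite $K,\kappa>1$.

**Theorem 5** *Fix finite $K,\kappa>1$. Suppose that $\mathcal W$ has spread at most $K$, and that $\mathrm R$ is rectangular with spread at most $\kappa$. Then $\max_{\sigma\in\mathrm R}RMR^\infty_\sigma(\alpha)$ can be estimated in polynomial time within factor $\min(K,\kappa)$. Unless $\mathsf P=\mathsf{NP}$, no smaller constant factor is possible, even with two alternatives.*

**Proof:** Write $\mathrm R=\{\sigma:a\le\sigma\le b\}$, for vectors $a$ and $b$. The function $\sigma\mapsto MR^\infty_\sigma(\alpha)$ is non-increasing and homogeneous of degree $-1$. Since $a\le\sigma\le\kappa a$ on $\mathrm R$, we have $RMR^\infty_\sigma(\alpha)\le\kappa\,RMR^\infty_a(\alpha)$.

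For the factor $K$, let $l(i)=\min_{w\in\mathcal W}w(i)$ and $t(\sigma)=\|l\odot\sigma\|_\infty$. Every $w\in\mathcal W$ satisfies $l\le w\le Kl$, so $t(\sigma)>0$ and

$$MR_{\mathbf 1}(\alpha)/K\le t(\sigma)MR^\infty_\sigma(\alpha)\le MR_{\mathbf 1}(\alpha).\tag{6}$$

Define $\tau(i)=\min(b(i),\,t(a)/l(i))$, with $\tau(i)=b(i)$ if $l(i)=0$. Then $\tau\in\mathrm R$ and $t(\tau)=t(a)$. For $\sigma\in\mathrm R$ we have $t(\sigma)\ge t(a)$ and $t(\sigma)\ge l(i)\sigma(i)$, so $\sigma/t(\sigma)\le\tau/t(\tau)$. It follows that

$$t(\sigma)MR^\infty_\sigma(\gamma)\ge t(\tau)MR^\infty_\tau(\gamma)\qquad\text{for all }\gamma\in A.$$

Together with (6), this gives $RMR^\infty_\sigma(\alpha)\le K\,RMR^\infty_\tau(\alpha)$. So the larger of the values at $a$ and $\tau$ is an estimate within factor $\min(K,\kappa)$.

For hardness, we can assume that $K$ and $\kappa$ are rational. Apply Proposition 2, with the norm $\|\cdot\|_\infty$, to the polytopes $P_1=P$ and $P_2=Q$ of Proposition 3. Take $\mathrm R=[1,\kappa]^p$. If $\varphi$ is unsatisfiable, then $RMR^\infty_\sigma(\alpha_1)\le1+\eta$ for every $\sigma$.

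If $\varphi$ is satisfiable, let $\sigma$ equal $\kappa$ on $I$ and $1$ elsewhere. The point $x^*$ gives $f_1(\sigma)\le\max(K,\kappa)/m$. Every flat vector has a co-ordinate in $I$ of value at least $1-K\eta/\theta$, so $f_2(\sigma)\ge\kappa(1-K\eta/\theta)$. Therefore

$$RMR^\infty_\sigma(\alpha_1)\ge\frac{\kappa m\,(1-K\eta/\theta)}{(1+\eta)\max(K,\kappa)}.$$

Choosing $\theta$ and then $\eta$ small brings this arbitrarily close to $\min(K,\kappa)$. An estimate within any smaller constant factor would thus decide satisfiability. □

## 8 Summary and Discussion

We have determined how accurately the worst-case effect of rescaling on max regret can be computed in polynomial time, assuming $\mathsf P\ne\mathsf{NP}$. Of the exact methods in [17], minimising max regret over a polyhedral range does not need the extreme points. Maximising it over a normalised rectangular range is intractable, as is testing for unboundedness. For unrestricted rescalings, the factor in the simple bound (5) is already the best possible.

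For bounded ranges the positive result can be much stronger than (5), because

$$C(K,\kappa)=1+\frac{(K-1)(\kappa-1)}{(\sqrt K+\sqrt\kappa)^2}\le1+\frac{(K-1)(\kappa-1)}4 .$$

The unavoidable error is thus bounded by a product of the two uncertainties. If the weights and the scales are each known up to a factor $1.2$, it is below one per cent. The algorithm returns both a rescaling and a guaranteed upper bound on the score, so it could be used in a stopping rule for elicitation.

Our lower bounds are worst-case results. They use many objectives, as they must, since for fixed $p$ there are only polynomially many extreme points. They also use general linear preference inputs, including indifferences. It would be interesting to know whether smaller thresholds hold for restricted inputs, such as trade-offs that each involve only two objectives.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, 'Proof verification and the hardness of approximation problems', *Journal of the ACM*, **45**(3), 501–555, (1998).

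[2] E. Balas, 'Disjunctive programming: Properties of the convex hull of feasible points', *Discrete Applied Mathematics*, **89**, 3–44, (1998).

[3] N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink, 'Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions', *Mathematical Programming*, **162**, 523–535, (2017).

[4] C. Boutilier, R. Patrascu, P. Poupart, and D. Schuurmans, 'Constraint-based optimization and utility elicitation using the minimax decision criterion', *Artificial Intelligence*, **170**, 686–713, (2006).

[5] A. Brieden, 'Geometric optimization problems likely not contained in APX', *Discrete & Computational Geometry*, **28**, 201–209, (2002).

[6] J. Briët, O. Regev, and R. Saket, 'Tight hardness of the non-commutative Grothendieck problem', *Theory of Computing*, **13**(15), 1–24, (2017).

[7] A. Charnes and W. W. Cooper, 'Programming with linear fractional functionals', *Naval Research Logistics Quarterly*, **9**, 181–186, (1962).

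[8] O. El Housni, A. Foussoul, and V. Goyal, 'LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization', arXiv:2112.00868, (2021).

[9] U. Feige, 'A threshold of ln n for approximating set cover', *Journal of the ACM*, **45**(4), 634–652, (1998).

[10] R. M. Freund and J. B. Orlin, 'On the complexity of four polyhedral set containment problems', *Mathematical Programming*, **33**, 139–145, (1985).

[11] J. Karamata, 'Sur certaines inégalités relatives aux quotients et à la différence de ∫fg et ∫f∫g', *Publications de l'Institut Mathématique*, **2**, 131–145, (1948).

[12] K. Kellner, 'Containment problems for projections of polyhedra and spectrahedra', arXiv:1509.02735, (2015).

[13] G. P. McCormick, 'Computability of global solutions to factorable nonconvex programs: Part I', *Mathematical Programming*, **10**, 147–175, (1976).

[14] M. Montazery and N. Wilson, 'Scaling-invariant maximum margin preference learning', *International Journal of Approximate Reasoning*, **128**, 69–101, (2021).

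[15] R. Raz, 'A parallel repetition theorem', *SIAM Journal on Computing*, **27**(3), 763–803, (1998).

[16] A. L. Selman, 'P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP', *Mathematical Systems Theory*, **13**, 55–65, (1979).

[17] N. Wilson, 'On the variation of max regret with respect to the scaling of the objectives', in *Proc. ECAI 2023*, doi:10.3233/FAIA230571, (2023).
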